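\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\topt}{t_{\mathrm{opt}}}

\begin{document}

\title{The fastest update schedule for vertex-weighted\\ exponential random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vertex-weighted exponential random graphs are sampled by updating one vertex at a time. We ask which vertices should be updated, and in what order. For the attractive edge-triangle model with bounded vertex-dependent parameters, we minimize the mixing time over all sequences of heat-bath updates, deterministic or random, that are chosen independently of the configuration. In the high temperature phase the minimum is asymptotic to an explicit multiple of $n\log n$. At critical points with a nonzero cubic term it is asymptotic to an explicit multiple of $n^{3/2}$, with mixing measured between the worst two starting states, and to half the mixing time of the best random scan. In the low temperature phase every schedule is exponentially slow. In the first two cases the optimum is attained by updating each vertex periodically, at a frequency determined by the variance of its degree. Hubs may therefore be the vertices that should be updated least often. When all vertices are alike, the systematic scan is asymptotically optimal in both cases.
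\end{abstract}

\maketitle

\section{Introduction}
Exponential random graphs describe a network through the densities of a few small subgraphs, and most uses of them require sampling. DeMuse, Easlick and Yin \cite{DEY} studied a version in which the randomness is carried by the vertices. For the Glauber dynamics, which updates a uniformly chosen vertex, they found mixing times of order $n\log n$ at high temperature and $e^{\Omega(n)}$ at low temperature, and gave evidence for $n^{3/2}$ along a critical curve. Their motivation was that some vertices of a real network matter more than others, and they ended by suggesting that updating these ``hubs'' would shorten the mixing time.

This suggestion leads to an extremal problem. \emph{If the entire sequence of updated vertices is ours to choose, how few updates suffice, and which vertices receive them?} We solve this problem to leading order at high temperature and at criticality.

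Sharp mixing results for mean-field models usually concern one prescribed schedule. The Glauber dynamics for the Curie--Weiss model was analyzed in \cite{LLP, DLP}, its $p$-spin version in \cite{SMZ}, and a randomized scan in \cite{Jeon}. The closest work is that of Blanca and Rafid \cite{BR}, who proved cutoff for the systematic scan of the high temperature mean-field Potts model. A separate literature optimizes the selection probabilities of a random scan, using spectral gaps, contraction bounds or marginal variances \cite{Roch, CLR, WCS, Power}. Mitliagkas and Mackey \cite{MM} optimize a Dobrushin upper bound over update sequences. To our knowledge, the leading constant of the minimal mixing time over all sequences has not been determined before, even for the Curie--Weiss model. The main task is to prove a sharp lower bound without any assumption on the structure of the sequence.

\subsection{The model}
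The vertices in \cite{DEY} are exchangeable, so we first make room for hubs. Let $w$ and $p$ be functions of bounded variation on $[0,1]$, with values in compact subsets of $(0,1]$ and $(0,1)$ respectively. Vertex $i\in\{1,\dots,n\}$ has influence $w_i=w(i/n)$ and activity $p_i=p(i/n)$. In a configuration $X\in\{0,1\}^n$ it has spin $X(i)$ and weight $w_iX(i)$. The weight of an edge or a triangle is the product of the weights of its vertices.

\begin{definition}
Let $\alpha_1,\alpha_2\ge0$, not both zero. The Gibbs measure is
\[
\pi(X)\propto e^{H(X)}\prod_i p_i^{X(i)}(1-p_i)^{1-X(i)},
\]
where
\[
H(X)=\frac{\alpha_1}{n}\sum_{i<j}w_iw_jX(i)X(j)+\frac{\alpha_2}{n^2}\sum_{i<j<k}w_iw_jw_kX(i)X(j)X(k).
\]
\end{definition}

The homogeneous case, with $w\equiv1$ and $p$ constant, is the model of \cite{DEY}. If $f_i=f(w_i,p_i)$ with $f$ Lipschitz, we write $\av f=\int_0^1f(w(x),p(x))\,dx$. Then $\frac1n\sum_if_i=\av f+O(1/n)$.

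\subsection{Mixing time}
A \emph{schedule} is a sequence of vertices $i_1,i_2,\dots$. At step $s$ the spin at $i_s$ is resampled from $\pi$ conditioned on the other spins, and $X_s$ denotes the result. The schedule may depend on $n$ and on the parameters. It may be random, provided that it is independent of the initial state and of the randomness used in the updates. (A rule that inspects the current spins need not preserve $\pi$.) A \emph{random scan} draws the $i_s$ independently from a fixed distribution, which is uniform for the Glauber dynamics. A \emph{sweep} updates every vertex once, and a \emph{systematic scan} repeats a fixed sweep. Put
\[
\bar d(t)=\max_{x,y}\big\|\PR_x(X_t\in\cdot)-\PR_y(X_t\in\cdot)\big\|_{\mathrm{TV}},\qquad
\tmix(\varepsilon)=\min\{t:\bar d(t)\le\varepsilon\}.
\]
The worst-case distance $d(t)$ to $\pi$ satisfies $d\le\bar d\le2d$. For fixed $\varepsilon\in(0,1)$ we study
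\[
\topt(\varepsilon)=\min_{\text{schedules}}\tmix(\varepsilon).
\]

\subsection{Normalized magnetization}
Let $c(X)=\frac1n\sum_iw_iX(i)$ and $c_t=c(X_t)$. An update at $i$ produces spin $1$ with probability
\begin{equation}\label{Pplus}
P_+(X,i)=\lambda_i(c(X))+O(1/n),\qquad
\lambda_i(c)=\frac{p_ie^{w_i(\alpha_1c+\alpha_2c^2/2)}}{p_ie^{w_i(\alpha_1c+\alpha_2c^2/2)}+1-p_i}.
\end{equation}
The function $\lambda(c)=\lim_n\frac1n\sum_iw_i\lambda_i(c)$ is smooth and increasing, and maps $[0,1]$ into $(0,1)$. When it has a unique fixed point $c^*$, we set $e_t=c_t-c^*$ and
\begin{equation}\label{kappa}
J=\alpha_1+\alpha_2c^*,\qquad \kappa_i=w_i\lambda_i'(c^*)=Jw_i^2\lambda_i(c^*)\big(1-\lambda_i(c^*)\big).
\end{equation}
The $\kappa_i$ are bounded away from $0$ and $\infty$, and $\av\kappa=\lambda'(c^*)$. In equilibrium the weighted degree of $i$ is about $nc^*w_iX(i)$. To leading order, its mean is proportional to $w_i\lambda_i(c^*)$ and its variance to $\kappa_i$.

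\subsection{Phase classification}
We follow the classification in \cite{DEY}. In the \emph{high temperature phase}, $\lambda$ has a unique fixed point and $\lambda'(c^*)<1$. After preparations in Section \ref{burn}, we prove in Section \ref{fast} that in this phase
\[
\topt(\varepsilon)\sim\frac\Gamma2\,n\log n,\qquad
\Gamma=\min\Big\{\Big\langle\frac1\ell\Big\rangle:\ \ell>0,\ \Big\langle\kappa\,\frac{e^\ell-1}{\ell}\Big\rangle\le1\Big\}.
\]
The minimizer $\ell_i$ is the period at which vertex $i$ should be updated.

In the \emph{low temperature phase}, $\lambda$ has at least two fixed points with $\lambda'<1$. Section \ref{slow} shows that every schedule then needs $e^{\Omega(n)}$ steps.

We call the parameters \emph{critical} if $\lambda$ has a unique fixed point, $\lambda'(c^*)=1$, and $\theta:=-\lambda'''(c^*)/6>0$. Here $\lambda''(c^*)=0$, because $\lambda(c)-c$ changes sign at $c^*$. In the homogeneous model these conditions hold along the whole critical curve \cite[Lemma 14]{DEY}. We prove in Section \ref{critical} that at critical parameters
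\[
\topt(\varepsilon)\sim\tfrac12\av{\sqrt\kappa}^2\sqrt{J/\theta}\;F^{-1}(\varepsilon)\,n^{3/2},
\]
where $F$ is a universal function. The optimal frequencies are proportional to $\sqrt{\kappa_i}$. The best random scan is slower by a factor $2$, and the Glauber dynamics by a factor $2/\av{\sqrt\kappa}^2$.

Both at high temperature and at criticality, every asymptotically optimal deterministic schedule must use the frequencies that we find. Section \ref{future} explains what this means for hubs. The remaining parameter values, which involve other degenerate fixed points, are not treated.

\section{Burn-in period}\label{burn}
Schedules are deterministic unless stated otherwise. The letters $C$ and $\beta$ denote positive constants that do not depend on $n$ and may change from line to line, and $\tO$ hides powers of $\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over the initial states and schedules under discussion. Put $\delta=n^{-1/2}\log n$.

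The probability $P_+(X,i)$ is increasing in $X$. Hence copies of the dynamics driven by common uniform random variables keep their coordinatewise order. We write $\mathbf1$ and $\mathbf0$ for the extreme configurations.

Let $\tau_j(t)$ be the last time $s\le t$ with $i_s=j$, or $0$ if there is none. With $(\Fc_s)$ the natural filtration, the variables $\xi_s=w_{i_s}\big(X_s(i_s)-P_+(X_{s-1},i_s)\big)$ are martingale differences bounded by $1$. In place of a one-step drift we use the following equation with delays.

\begin{lemma}\label{delay}
For every schedule and every $t$,
\[
c_t=\frac1n\sum_{j:\,\tau_j(t)\ge1}w_j\lambda_j(c_{\tau_j(t)-1})+\frac1n\sum_{j:\,\tau_j(t)=0}w_jX_0(j)+N_t+O(1/n),
\]
where $N_t=\frac1n\sum_{j:\,\tau_j(t)\ge1}\xi_{\tau_j(t)}$ satisfies $\PR(|N_t|>x)\le2e^{-nx^2/2}$. In particular, w.o.p.\ $|N_t|\le\delta$ for all $t\le n^2$.
\end{lemma}

\begin{proof}
The spin $X_t(j)$ is the one drawn at time $\tau_j(t)$, so the identity follows from \eqref{Pplus}. The times $\tau_j(t)$ are deterministic and there are at most $n$ of them. Azuma's inequality gives the tail bound.
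\end{proof}

Call a schedule \emph{$G$-regular} if any $G$ consecutive steps update every vertex.

\begin{corollary}\label{burnin}
For a $G$-regular schedule, the following holds w.o.p.\ for all $k\ge1$ and $kG\le t\le n^2$. At high temperature $|e_t|\le C(e^{-\beta k}+\delta)$, and at critical parameters $|e_t|\le C(k^{-1/2}+\delta^{1/3})$.
\end{corollary}

\begin{proof}
Let $m=1$ at high temperature and $m=3$ at critical parameters. By Taylor's formula and compactness, $|\lambda(c)-c^*|\le|c-c^*|-\beta|c-c^*|^m$ on $[0,1]$, and we may take $\beta\le1/3$. Let $z_k$ be the maximum of $|e_t|$ over $kG\le t\le n^2$. If $t\ge(k+1)G$, then $\tau_j(t)-1\ge kG$ for every $j$. Since each $\lambda_j$ is increasing, Lemma \ref{delay} gives
\[
z_{k+1}\le z_k-\beta z_k^m+2\delta.
\]
This settles the case $m=1$. For $m=3$, the sequence $z_k$ is nonincreasing, and $z_{k+1}^{-2}\ge z_k^{-2}+\beta$ as long as $\beta z_k^3\ge4\delta$.
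\end{proof}

After the burn-in we can linearize. Let $D(X,Y)=\frac1n\sum_jw_j|X(j)-Y(j)|$, so that $|c(X)-c(Y)|\le D(X,Y)$. If $c(X)$ and $c(Y)$ are within $a$ of $c^*$, then \eqref{Pplus} gives
\begin{equation}\label{lip}
w_i|P_+(X,i)-P_+(Y,i)|\le(1+Ca)\,\kappa_i\,|c(X)-c(Y)|+C/n.
\end{equation}

Next we construct the schedules that will turn out to be optimal. Let $\ell_j=\ell(w_j,p_j)$, where $\ell$ is Lipschitz and bounded away from $0$. Give vertex $j$ a clock that rings at the points of $\ell_j(\mathbb Z+\vartheta_j)$. List the positive ring times as $u_1<u_2<\cdots$, and let $i_s$ be the vertex that rings at $u_s$. This schedule is $G$-regular with $G=O(n)$, and
\begin{equation}\label{clock}
u_t=\frac{t}{n\av{1/\ell}}+O(1)\qquad(t\le n^2+1).
\end{equation}
For $t\ge G$, define the age of $j$ by $A_j(t)=u_{t+1}-u_{\tau_j(t)}$. Put $\phi(x)=(e^x-1)/x$.

\begin{lemma}\label{periodic}
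The phases $\vartheta_j$ can be chosen so that, uniformly in $G\le t\le n^2$,
\[
\frac1n\sum_j\kappa_jA_j(t)\to\tfrac12\av{\kappa\ell},\qquad \frac1n\sum_j\kappa_je^{A_j(t)}\to\av{\kappa\phi(\ell)}.
\]
\end{lemma}

\begin{proof}
Take the phases independent and uniform on $[0,1]$, and condition on the phase of one vertex. At each of its rings, the ages of the other vertices $j$ are independent and uniform on $[0,\ell_j]$. Apply Hoeffding's inequality and a union bound over the first $O(n)$ rings of each vertex.
\end{proof}

With such phases we speak of the \emph{periodic schedule with periods $\ell$}. For constant $\ell$ it is a systematic scan.

Our last tool turns closeness of configurations into closeness of laws. Its second assertion is the entropy argument of Blanca and Rafid \cite[Lemma 1.3]{BR}.

\begin{lemma}\label{tilt}
Let $\widetilde Y$ be a process adapted to some filtration $(\Fc_s)$. Suppose that at each step $s\in(t,T]$ it changes only the spin at $i_s$, and that
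\[
\PR(\widetilde Y_s(i_s)=1\mid\Fc_{s-1})=P_+(\widetilde Y_{s-1},i_s)+h_s.
\]
Let $Y$ be the true dynamics with the same law at time $t$. Then the laws of $\widetilde Y_T$ and $Y_T$ are within $C(\sum_s\ER h_s^2)^{1/2}$ in total variation.

In particular, after $G$ steps that update every vertex, the laws of the dynamics started from $x$ and from $y$ are within $C\sqrt G\,(D(x,y)+1/n)$.
\end{lemma}

\begin{proof}
The relative entropy of Bernoulli$(q+h)$ with respect to Bernoulli$(q)$ is at most $h^2/(q(1-q))$, and $P_+$ is bounded away from $0$ and $1$. By the chain rule and Jensen's inequality, the path of $\widetilde Y$ has relative entropy at most $C\sum_s\ER h_s^2$ with respect to the path of $Y$. Now use Pinsker's inequality.

For the second assertion, run $X$ from $x$. Start $\widetilde Y$ at $y$ and let it copy each new spin of $X$. The distance $D$ never increases, so $|h_s|\le C(D(x,y)+1/n)$. The two configurations agree after $G$ steps.
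\end{proof}

\section{Fastest mixing at high temperature}\label{fast}
In this section the parameters lie in the high temperature phase. Define $\ell_j>0$ and $\mu>0$ by
\begin{equation}\label{ell}
\kappa_j\big(1+(\ell_j-1)e^{\ell_j}\big)=\mu,\qquad\av{\kappa\phi(\ell)}=1,
\end{equation}
and let $\Gamma=\av{1/\ell}$. There is a unique solution, because $1+(x-1)e^x$ increases from $0$ to $\infty$, $\phi$ increases from $1$ to $\infty$, and $\av\kappa<1$. The frequency $1/\ell_j$ is a strictly increasing function of $\kappa_j$.

The function $\Psi_j(r)=r+\mu^{-1}\kappa_j\phi(1/r)$ has positive second derivative on $(0,\infty)$, and \eqref{ell} says that $\Psi_j'(1/\ell_j)=0$. Therefore
\begin{equation}\label{convex}
\Psi_j(r)-\Psi_j(1/\ell_j)\ge\beta\min\big(|r-1/\ell_j|,\,|r-1/\ell_j|^2\big).
\end{equation}
Averaging shows that $\Gamma$ is the minimum stated in the introduction.

The next lemma shows that every schedule must obey the constraint in that minimization. The idea is to measure time by the logarithm of the distance of the magnetization from $c^*$.

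\begin{lemma}\label{levels}
Let $U=\frac12\log n-3\log\log n$. Suppose that a schedule updates vertex $j$ exactly $n_j$ times in its first $T\le n^2$ steps, and put $r_j=(n_j+1)/U$. There is a constant $C_0$ such that, if
\begin{equation}\label{violate}
\frac1n\sum_j\kappa_j\phi(1/r_j)>1+\frac{C_0}{\log n},
\end{equation}
then w.o.p.\ $e_T>\delta\log n$ when $X_0=\mathbf1$, and $e_T<-\delta\log n$ when $X_0=\mathbf0$.
\end{lemma}

\begin{proof}
We treat $X_0=\mathbf1$; the other case is the same with signs reversed. Put $a=1/\log n$, so that $ae^{-U}=\delta\log n$. Suppose that $|N_t|\le\delta$ for all $t\le T$ and that $e_T\le ae^{-U}$. We show that \eqref{violate} fails.

For $0<u\le U$, let $t(u)$ be the first time at which $e_t\le ae^{-u}$. Give each step $s\le t(U)$ the level
\[
y_s=\max\Big(0,\ \max_{t<s}\log(a/e_t)\Big)\in[0,U).
\]
The levels are nondecreasing, and $e_{s-1}\ge ae^{-y_s}$. Moreover $s\le t(u)$ if and only if $y_s<u$. Let $y^j(u)$ be the largest level below $u$ of an update of $j$, or $0$ if there is none.

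Apply Lemma \ref{delay} at time $t(u)$. Whether or not $j$ has been updated, its term is at least
\[
w_j\lambda_j\big(c^*+ae^{-y^j(u)}\big)\ge w_j\lambda_j(c^*)+(1-Ca)\kappa_j\,ae^{-y^j(u)}.
\]
Hence $ae^{-u}\ge(1-Ca)\frac1n\sum_j\kappa_j\,ae^{-y^j(u)}-2\delta$. Dividing by $ae^{-u}\ge\delta\log n$ gives
\begin{equation}\label{pointwise}
\frac1n\sum_j\kappa_je^{u-y^j(u)}\le1+\frac{C_0}{\log n}\qquad(0<u\le U).
\end{equation}
The levels of $j$ cut $[0,U]$ into $n_j+1$ intervals, where we allow empty ones. If their lengths are $x_k$, then by convexity
\[
\int_0^Ue^{u-y^j(u)}\,du=\sum_k(e^{x_k}-1)\ge(n_j+1)\big(e^{U/(n_j+1)}-1\big)=U\phi(1/r_j).
\]
Integrating \eqref{pointwise} now shows that \eqref{violate} fails.
\end{proof}

\begin{theorem}\label{high}
In the high temperature phase, for every $\varepsilon\in(0,1)$,
\[
\topt(\varepsilon)\sim\frac\Gamma2\,n\log n.
\]
This is attained by the periodic schedule with periods \eqref{ell}. Conversely, if deterministic schedules satisfy $\bar d(T)\le\varepsilon$ with $T\sim\topt(\varepsilon)$, then their update counts satisfy
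\[
\sum_j\Big|\frac{n_j}{T}-\frac1{n\Gamma\ell_j}\Big|\to0.
\]
\end{theorem}

\begin{proof}
If \eqref{violate} fails, then
\begin{equation}\label{excess}
0\le\frac1n\sum_j\big(\Psi_j(r_j)-\Psi_j(1/\ell_j)\big)\le\frac{T+n}{nU}-\Gamma+O\Big(\frac1{\log n}\Big).
\end{equation}
So for any fixed $\gamma<1$, any $T\le\gamma\frac\Gamma2n\log n$ and large $n$, every deterministic schedule satisfies \eqref{violate}. By Lemma \ref{levels}, the event $\{c_T>c^*\}$ then separates the starting states $\mathbf1$ and $\mathbf0$ w.o.p. This event does not depend on the schedule, so the conclusion extends to random schedules by averaging. The lower bound follows.

If $\bar d(T)\le\varepsilon$ and $T\sim\frac\Gamma2n\log n$, then \eqref{violate} fails for large $n$ and the right side of \eqref{excess} tends to $0$. By \eqref{convex}, $\frac1n\sum_j|r_j-1/\ell_j|\to0$, which gives the assertion about the counts.

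For the upper bound, use the periodic schedule and fix $\gamma\in(0,1)$. By H\"older's inequality and Lemma \ref{periodic},
\[
\frac1n\sum_j\kappa_je^{\gamma A_j(t)}\le\av\kappa^{1-\gamma}+o(1).
\]
Choose the constant $a$ in \eqref{lip} so that $(1+Ca)\av\kappa^{1-\gamma}<1$. Drive the chains from all starting states by common uniforms. Let $D_t$ be the distance between the chains from $\mathbf1$ and $\mathbf0$; it bounds the distance between any other pair. By Corollary \ref{burnin} and \eqref{lip}, there is $t_0=O(n)$ such that
\[
\ER D_t\le(1+Ca)\frac1n\sum_j\kappa_j\,\ER D_{\tau_j(t)-1}+\frac Cn\qquad(t_0\le t\le n^2).
\]
We have $e^{-\gamma u_{\tau_j(t)}}=e^{-\gamma u_{t+1}}e^{\gamma A_j(t)}$ and $u_{t_0}=O(1)$. Induction on $t$ therefore gives
\[
\ER D_t\le C'\big(e^{-\gamma u_{t+1}}+1/n\big).
\]
At $t=\lceil\gamma^{-2}\frac\Gamma2n\log n\rceil$ this is $o(n^{-1/2})$, by \eqref{clock}. Lemma \ref{tilt} yields $\bar d(t+G)\to0$, where $G=O(n)$. Finally let $\gamma\to1$.
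\end{proof}

Theorem \ref{high} also holds with $d$ in place of $\bar d$. Indeed, Corollary \ref{burnin} for a stationary systematic scan shows that $\pi(|c-c^*|\le C\delta)\to1$, so Lemma \ref{levels} also separates the chain from $\pi$.

In the homogeneous model $\ell$ is the positive root of $\lambda'(c^*)(e^\ell-1)=\ell$, and the optimal schedule is the systematic scan. For the Curie--Weiss model, Blanca and Rafid \cite{BR} obtained this constant for that scan, with a sharper error term. Theorem \ref{high} shows that no other schedule improves on it.

\section{Slow mixing at low temperature}\label{slow}
The bottleneck found in \cite{DEY} cannot be avoided by a choice of schedule. This is expected, and Lemma \ref{delay} gives a short proof.

\begin{theorem}
In the low temperature phase, $\topt(\varepsilon)\ge e^{\Omega(n)}$ for every $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
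Between two fixed points with $\lambda'<1$, choose $z_-<z_+$ and $\eta>0$ such that $\lambda(z_-)<z_--2\eta$ and $\lambda(z_+)>z_++2\eta$. Start from $\mathbf1$. If $c_s\ge z_+$ for all $s<t$ and $|N_t|\le\eta$, then Lemma \ref{delay} gives $c_t\ge\lambda(z_+)-\eta-O(1/n)\ge z_+$. Hence $\PR_{\mathbf1}(c_t<z_+)\le2te^{-n\eta^2/2}$. The same bound holds for $\PR_{\mathbf0}(c_t>z_-)$. Both bounds are uniform over schedules, so they hold for random schedules as well.
\end{proof}

\section{Fastest mixing along the critical curve}\label{critical}
In this section the parameters are critical, so $\av\kappa=1$. We attach an intrinsic duration $B$ to each schedule and bound it by an exact identity. We then show that, for schedules without long gaps, $\bar d$ asymptotically depends on $B$ alone.

Let $\nu_j=\kappa_j/\sum_k\kappa_k$, and fix a schedule of length $T$. Its \emph{backward chain} is the Markov chain on $\{-1,0,\dots,T\}$ that jumps from $r\ge0$ to $\tau_j(r)-1$ with probability $\nu_j$, and stops at $-1$. Let $g(t,r)$ be the probability that it visits $r$ when started at $t$. Define
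\[
b_r=g(T,r),\qquad B_t=\sum_{r=0}^tb_r,\qquad B=B_T.
\]

\begin{lemma}\label{speed}
If a schedule updates each vertex $j$ exactly $n_j$ times, then
\[
B\le2\Big(\sum_j\frac{\nu_j}{n_j+1}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Fix $0\le r\le T$. The backward chain from $T$ makes exactly one jump from a time $r'\ge r$ to a time below $r$. A jump from $r'$ through vertex $j$ is of this kind precisely when $\tau_j(r')=\tau_j(r)$. Therefore
\begin{equation}\label{cross}
\sum_j\nu_j\sum_{r'\ge r:\ \tau_j(r')=\tau_j(r)}b_{r'}=1.
\end{equation}
Let $\mathcal I_j$ be the partition of $\{0,\dots,T\}$ into the $n_j+1$ intervals on which $\tau_j$ is constant, and write $b(I)=\sum_{r\in I}b_r$. Multiply \eqref{cross} by $2b_r$ and sum over $r$. This gives
\[
2B=\sum_j\nu_j\sum_{I\in\mathcal I_j}b(I)^2+\sum_rb_r^2\ \ge\ B^2\sum_j\frac{\nu_j}{n_j+1},
\]
where the inequality is Cauchy--Schwarz.
\end{proof}

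The last step parallels the square-root rule for broadcast cycles \cite{AW}. The difference is that the gaps between updates are measured here by a clock that itself depends on the schedule.

From now until the end of the proof of Theorem \ref{profile}, we assume that $T=O(n^{3/2})$ and that the schedule is $G$-regular with $n\le G=O(n\log^2n)$. We call such schedules \emph{regular}. For $1\le s\le T$, let $m_s=b(I)$, where $I\in\mathcal I_{i_s}$ is the interval that begins at $s$.

\begin{lemma}\label{green}
For regular schedules the following hold.
\begin{enumerate}
\item The sum of $g(t,r)$ over any $G$ consecutive times $r\ge0$ is at most some $K=O(\log^2n)$. Also $g(t,r)=\tO(1/n)$ for $0\le r<t$.
\item There is $G_1=\tO(n)$, with $G_1\ge G$, such that $|g(t,r)-g(t',r)|\le n^{-3}$ whenever $t-G\le t'\le t$ and $0\le r<t-G_1$.
\item For $0\le t\le t'\le T$, we have $\sum_{t<s\le t'}\nu_{i_s}m_s^2=2(B_{t'}-B_t)+\tO(1)$.
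\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\nu_j\le C/n$, with probability at least $1/2$ a jump has length at least $\beta n$ or ends at $-1$. This gives $K=O(G/n)$. The chain can jump to $r\ge0$ only through the vertex $i_{r+1}$, and only from $G$ consecutive times. So $g(t,r)\le K\nu_{i_{r+1}}$.

(2) Let $t'<t$. Run the chain from $t$ until it first lands below $t'$. If that jump uses vertex $j$, it lands at $\tau_j(t')-1$. By (1), the probability $\nu_j'$ that it uses $j$ is at most $K\nu_j$. Hence $\sum_j\min(\nu_j,\nu_j')\ge1/K$. We can therefore couple this jump with the first jump of the chain from $t'$, so that the two meet with probability at least $1/K$. In any case both then lie in $[t'-G,t')$, and we can try again. After $k=\lceil K\log^2n\rceil$ attempts they have met w.o.p., and from then on they move together. Take $G_1=(k+1)G$.

(3) Multiply \eqref{cross} by $2b_r$ and sum over $t<r\le t'$ only. For each $j$, at most two intervals of $\mathcal I_j$ are cut, and each has $b(I)\le K$. Moreover $\sum_rb_r^2=\tO(1)$ by (1).
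\end{proof}

Put $\psi_j(x)=w_j\big(\lambda_j(c^*+x)-\lambda_j(c^*)\big)-\kappa_jx$. Then
\begin{equation}\label{psi}
\psi_j'(x)=O(|x|),\qquad\psi_j''(x)=O(1),\qquad\frac1n\sum_j\psi_j(x)=-\theta x^3+O(x^4+1/n).
\end{equation}
The individual $\psi_j$ may have quadratic terms, which cancel only in the average. In Lemma \ref{delay} they are evaluated at different times, and most of the next proof is spent showing that the cancellation survives.

\begin{lemma}\label{integral}
For regular schedules there is $t_1=\tO(n^{4/3})$ such that the following hold w.o.p.\ for all $t_1\le t\le t'\le T$. First,
\begin{equation}\label{osc}
e_t=\tO(n^{-1/6}),\qquad\text{and}\qquad e_{t'}-e_t=\tO(n^{-1/2})\ \text{ if }t'-t\le G.
\end{equation}
Second, for some $\zeta_r=\tO(n^{-1/6})$,
\begin{equation}\label{inteq}
e_{t'}-e_t=-\theta\sum_{t<r\le t'}b_r(1+\zeta_r)e_r^3+\frac1n\sum_{t<s\le t'}m_s\xi_s+\tO(n^{-5/12}).
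\end{equation}
\end{lemma}

\begin{proof}
Set $e_{-1}=0$, and define the bounded quantities $R_t$ by
\begin{equation}\label{renewal}
e_t=\sum_j\nu_je_{\tau_j(t)-1}+N_t+R_t.
\end{equation}
For $t\ge G$, Lemma \ref{delay} gives $R_t=\frac1n\sum_j\psi_j(e_{\tau_j(t)-1})+O(1/n)$. Iterating \eqref{renewal} gives $e_t=\sum_{r=0}^tg(t,r)(N_r+R_r)$. By Lemma \ref{green}(2), for $t>G_1$ and $t-G\le t'\le t$,
\begin{equation}\label{incr}
e_{t'}-e_t=\sum_{r=t-G_1}^t\big(g(t',r)-g(t,r)\big)(N_r+R_r)+O(1/n).
\end{equation}
By Lemma \ref{green}(1), the absolute values of these coefficients sum to $\tO(1)$.

Let $t_0=G\lceil\delta^{-2/3}\rceil$. By Corollary \ref{burnin}, $e_t=O(\delta^{1/3})$ for $t\ge t_0$. Let $\Delta_k$ be the maximum of $|e_{t'}-e_t|$ over $t\ge t_0+G+kG_1$ and $t-G\le t'\le t$. For such $t$, \eqref{psi} gives $R_t=O(\delta+\delta^{1/3}\Delta_k)$. Then \eqref{incr} gives
\[
\Delta_{k+1}=\tO(\delta+\delta^{1/3}\Delta_k).
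\]
As $\Delta_0=O(\delta^{1/3})$, we get $\Delta_2=\tO(\delta)$. This proves \eqref{osc} from time $t_0+3G_1$ on. Put $t_1=t_0+6G_1$.

For $t\ge t_1$, write $t^-=t-2G_1$. On $[t^-,t]$ all the $e_r$ are within $\tO(n^{-1/2})$ of $e_t$. Taylor's formula and \eqref{psi} give
\[
R_t=-\theta e_t^3+\frac1n\sum_j\psi_j'(e_{t^-})\big(e_{\tau_j(t)-1}-e_t\big)+\tO(e_t^4+1/n).
\]
Substitute \eqref{incr} for the increments. The $R_r$ that occur are $\tO(|e_t|^3+|e_t|n^{-1/2}+1/n)$. After multiplication by $\psi_j'(e_{t^-})=\tO(|e_t|+n^{-1/2})$, they are absorbed in the error term. The $N_r$ that occur involve only those $\xi_s$ with $t^-<s\le t$. Thus
\begin{equation}\label{R}
R_t=-\theta e_t^3+V_t+\tO(e_t^4+1/n),\qquad V_t=\sum_{t^-<s\le t}a_{t,s}\xi_s,
\end{equation}
where $a_{t,s}$ is $\Fc_{t^-}$-measurable and $a_{t,s}=\tO(|e_{t^-}|/n)$.

Now multiply \eqref{renewal} at time $r$ by $b_r$, and sum over $t<r\le t'$. The sum of the terms $b_r\big(e_r-\sum_j\nu_je_{\tau_j(r)-1}\big)$ telescopes along the backward chain. It equals the average over that chain of $e_{S(t')}-e_{S(t)}$, where $S(t)\in[t-G,t]$ is the first position of the chain that is at most $t$. By \eqref{osc}, this is $e_{t'}-e_t+\tO(n^{-1/2})$.

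The sum $\sum_rb_rN_r$ differs from $\frac1n\sum_{t<s\le t'}m_s\xi_s$ only in the coefficients of those $\xi_s$ with $s$ within $G$ of $t$ or $t'$. These coefficients are deterministic and $\tO(1/n)$. By Azuma's inequality the difference is $\tO(n^{-1/2})$ w.o.p.

In $\sum_rb_rV_r$, the coefficient of each $\xi_s$ is $\Fc_{s-1}$-measurable. By \eqref{osc} and Lemma \ref{green}(1), it is $\tO(n^{-7/6})$ w.o.p. Truncate the coefficients at this size and apply Azuma's inequality. This bounds the sum by $\tO(n^{-7/6}\sqrt T)=\tO(n^{-5/12})$ w.o.p.

Finally, the error $\tO(e_r^4)$ in \eqref{R} defines $\zeta_r$, and the error $\tO(1/n)$ contributes $\tO(B/n)=\tO(n^{-1/2})$. A union bound over $t$ and $t'$ completes the proof.
\end{proof}

The natural scales for $e_t$ and $B$ are
\[
\sigma=(J\theta n)^{-1/4},\qquad L=(Jn/\theta)^{1/2}.
\]
They satisfy $\theta\sigma^2L=1$ and $nJ\sigma^2=L$. The limit process is
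\begin{equation}\label{sde}
dZ_x=-Z_x^3\,dx+\sqrt2\,dW_x,
\end{equation}
which is familiar from the critical Curie--Weiss dynamics with uniform update rates; see for instance \cite{CDP}.

\begin{proposition}\label{limit}
Take regular schedules with $B/L\to v\in(0,\infty)$, and arbitrary initial states. Let $t(x)=\min\{t:B_t\ge xB/v\}$ and $Z^n_x=e_{t(x)}/\sigma$. For each $v_0\in(0,v)$, the processes $(Z^n_x)_{v_0\le x\le v}$ are tight, and every limit point is a solution of \eqref{sde}.
\end{proposition}

\begin{proof}
Let $x_0=v_0/2$. Since $B_{t_1}=\tO(n^{1/3})=o(L)$, we have $t(x_0)\ge t_1$ for large $n$. Put
\[
M^n_x=\frac1{n\sigma}\sum_{t(x_0)<s\le t(x)}m_s\xi_s.
\]
The increments of this martingale are uniformly $o(1)$. By \eqref{kappa} and \eqref{osc}, the conditional variance of $\xi_s$ is $(1+o(1))n\nu_{i_s}/J$. So Lemma \ref{green}(3) shows that the predictable quadratic variation tends to $2(x-x_0)$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $M^n$ converges to $\sqrt2$ times a Brownian motion. The same holds for its increments after $v_0$, conditionally on $\Fc_{t(v_0)}$.

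Dividing \eqref{inteq} by $\sigma$ gives, uniformly in $x$,
\begin{equation}\label{scaled}
Z^n_x=\Xi_x+M^n_x+o(1),\qquad\Xi_x=Z^n_{x_0}-\int_{x_0}^x(1+o(1))(Z^n_y)^3\,dy.
\end{equation}
The random variables $\omega=1+\sup_x|M^n_x|$ are tight, and $|Z^n_x-\Xi_x|\le\omega$. Wherever $|\Xi_x|\ge2\omega$, we have $\frac{d}{dx}|\Xi_x|\le-|\Xi_x|^3/16$. Hence, whatever the value of $Z^n_{x_0}$,
\[
|\Xi_x|\le\max\big(2\omega,\sqrt{8/(x-x_0)}\big).
\]
Thus $\sup_{[v_0,v]}|Z^n|$ is tight. Tightness of the paths and the limiting equation now follow from \eqref{scaled}.
\end{proof}

For the diffusion \eqref{sde}, define
\[
F(v)=\lim_{z\to\infty}\PR_z\big(Z_x>0\text{ for all }x\le v\big).
\]
This is the tail of the sum of the independent passage times from $k+1$ to $k$, for $k\ge0$. Each passage time is atomless with support $[0,\infty)$. Their sum has the finite mean $\int_0^\infty\!\int_y^\infty e^{(y^4-z^4)/4}\,dz\,dy$. So $F$ is continuous and decreases strictly from $1$ to $0$. By symmetry,
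\begin{equation}\label{sym}
F(v)=\lim_{z\to\infty}\big(\PR_z(Z_v>0)-\PR_{-z}(Z_v>0)\big).
\end{equation}
We also have, for all $z$ and $z'$,
\begin{equation}\label{refl}
\big\|\PR_z(Z_v\in\cdot)-\PR_{z'}(Z_v\in\cdot)\big\|_{\mathrm{TV}}\le F(v).
\end{equation}
To see this for $z>z'$, drive the solution from $z$ by $W$ and the one from $z'$ by $-W$. Let $Z^+$ start from $\max(|z|,|z'|)$ and be driven by $W$. The first solution stays below $Z^+$ and the second stays above $-Z^+$. So they have met by the time $Z^+$ reaches $0$.

\begin{theorem}\label{profile}
At critical parameters, uniformly over regular schedules, both $\bar d(T)$ and the difference $\PR_{\mathbf1}(c_T>c^*)-\PR_{\mathbf0}(c_T>c^*)$ equal $F(B/L)+o(1)$.
\end{theorem}

\begin{proof}
By Lemma \ref{speed} and the Cauchy--Schwarz inequality, $B=O(\sqrt n)$. Passing to a subsequence, we may assume that $B/L\to v\in[0,\infty)$. The difference of probabilities is at most $\bar d(T)$. So it suffices to bound the difference from below and $\bar d(T)$ from above.

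\emph{Step 1: the lower bound.} Place $\lceil\sqrt n\rceil$ identical sweeps, of total length $T_0$, in front of the schedule. The result is regular. The weights $b_r$ of the original times are unchanged, and the new times have total weight of order $\sqrt n$. Along a subsequence this weight is asymptotic to $v_0L$ with $v_0>0$.

Start the extended dynamics anywhere. By Proposition \ref{limit}, along a further subsequence, $(e_{T_0},e_{T_0+T})/\sigma$ converges to $(Z_{v_0},Z_{v_0+v})$, where $Z$ solves \eqref{sde} from time $v_0/2$ on. Both coordinates have positive densities on $\mathbb R$. By monotonicity and the Markov property, for any $z>0$ the original schedule satisfies
\[
\PR_{\mathbf1}(c_T>c^*)\ge\PR(e_{T_0+T}>0\mid e_{T_0}>z\sigma)\ge\PR_z(Z_v>0)-o(1).
\]
Likewise $\PR_{\mathbf0}(c_T>c^*)\le\PR_{-z}(Z_v>0)+o(1)$. Now apply \eqref{sym}.

\emph{Step 2: matching the magnetizations.} For the upper bound we may assume $v>0$. Fix $0<v'<v''<v$, and let $X$ and $Y$ start from the worst pair of states. By Proposition \ref{limit} and \eqref{refl}, along a subsequence their rescaled magnetizations at time $t(v')$ converge to laws within $F(v')$ in total variation. Couple $X_{t(v')}$ and $Y_{t(v')}$ so that the pair of rescaled magnetizations converges to a maximal coupling of these laws.

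Then run the two chains independently. Their martingales are orthogonal, so in the limit we obtain two solutions of \eqref{sde} driven by independent Brownian motions. If these start at the same point, their difference immediately takes both signs. Hence, with probability at least $1-F(v')-o(1)$, there is a time in $[t(v'),t(v'')]$ at which $|c(X)-c(Y)|\le2/n$. Let $S$ be the first such time.

\emph{Step 3: matching the configurations.} After time $S$ we replace $Y$ by a process $\widetilde Y$ that is pulled slightly towards $X$. Set
\[
\eta=n^{-0.1},\qquad d_k=n^{-0.49}(1-\eta/4)^k,\qquad k^*=\lceil(5\eta)^{-1}\log n\rceil,
\]
so that $d_{k^*}\sim n^{-0.54}$. Write $D_t=D(X_t,\widetilde Y_t)$. From time $S$ on, drive both processes by common uniforms, with the following update probabilities for $\widetilde Y$.
\begin{enumerate}
\item During $(S,S+G]$, use the true probabilities.
\item During $(S+G,S+k^*G]$, use $(1-\eta)P_+(\widetilde Y_{s-1},i_s)+\eta P_+(X_{s-1},i_s)$, provided that $D_{s-1}\le d_0$.
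\item If $D_{S+k^*G}\le d_{k^*}$, copy the new spins of $X$ for the next $G$ steps.
\end{enumerate}
In all other circumstances $\widetilde Y$ uses the true probabilities. These stages last $\tO(n^{1.1})$ steps, which have total weight $\tO(n^{0.1})=o(L)$. So they end before $T$. In the notation of Lemma \ref{tilt},
\[
\sum_sh_s^2\le Ck^*G\eta^2d_0^2+CGd_{k^*}^2=\tO(n^{-0.08}).
\]
Thus the law of $\widetilde Y_T$ is within $o(1)$ of that of $Y_T$. If the condition in stage (3) holds, then $\widetilde Y_T=X_T$. It remains to show that this condition holds w.o.p.\ when $S$ exists.

Let $\rho_s=w_{i_s}\PR(X_s(i_s)\ne\widetilde Y_s(i_s)\mid\Fc_{s-1})$. For $t\ge S+G$, the quantity $nD_t-\sum_j\rho_{\tau_j(t)}$ is a sum of martingale differences bounded by $1$, with total conditional variance at most $\sum_j\rho_{\tau_j(t)}$. Freedman's inequality \cite{Fr} says that such a sum exceeds $x$, while its total conditional variance is at most $y$, with probability at most $e^{-x^2/(2x+2y)}$. Take $x=n^{0.3}$ and $y=n^{0.51}$. Then w.o.p., for all such $t$,
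\begin{equation}\label{freed}
D_t\le\frac1n\sum_j\rho_{\tau_j(t)}+n^{-0.7}\qquad\text{whenever}\quad\frac1n\sum_j\rho_{\tau_j(t)}\le d_0.
\end{equation}
We claim that w.o.p., for $0\le k<k^*$,
\begin{equation}\label{claim}
\rho_s\le(1-\eta/2)\,n\nu_{i_s}d_k\qquad\text{for }S+kG<s\le S+(k+1)G.
\end{equation}
For $k=0$ both processes follow the true dynamics, so \eqref{osc} and \eqref{lip} give $\rho_s=\tO(n^{-1/2})$. Suppose that \eqref{claim} holds up to time $t$, where $S+kG\le t<S+(k+1)G$ and $k\ge1$. Every $\tau_j(t)$ exceeds $S+(k-1)G$, so \eqref{freed} gives
\[
D_t\le(1-\eta/2)d_{k-1}+n^{-0.7}\le d_k.
\]
By \eqref{osc} for $X$, both magnetizations are then within $\tO(n^{-1/6})=o(\eta)$ of $c^*$. So \eqref{lip} gives
\[
\rho_{t+1}\le(1-\eta)\big((1+o(\eta))\,n\nu_{i_{t+1}}d_k+C/n\big),
\]
which implies \eqref{claim} at time $t+1$. The same bound on $D_t$ at $t=S+k^*G$ is the condition in stage (3).

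We conclude that $\bar d(T)\le F(v')+o(1)$. Let $v'\to v$.
\end{proof}

To remove the regularity assumption we use the censoring inequality of Peres and Winkler \cite[Theorem 1.1]{PW}. It states that, in a monotone system started from the top configuration, deleting updates from a schedule stochastically increases the final configuration. From the bottom configuration it stochastically decreases it. Write
\[
t^*(\varepsilon)=nLF^{-1}(\varepsilon)=\sqrt{J/\theta}\;F^{-1}(\varepsilon)\,n^{3/2},\qquad q_j^*=\frac{\sqrt{\kappa_j}}{\sum_k\sqrt{\kappa_k}}.
\]

\begin{theorem}\label{crit}
At critical parameters, the following hold for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item We have $\topt(\varepsilon)\sim\frac12\av{\sqrt\kappa}^2\,t^*(\varepsilon)$. This is attained by the periodic schedule with periods $\kappa_j^{-1/2}$.
\item If deterministic schedules satisfy $\bar d(T)\le\varepsilon$ with $T\sim\topt(\varepsilon)$, then $\sum_j|n_j/T-q_j^*|\to0$.
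\item The Glauber dynamics has $\tmix(\varepsilon)\sim t^*(\varepsilon)$. The least mixing time of a random scan is asymptotic to $\av{\sqrt\kappa}^2\,t^*(\varepsilon)$, and this is attained by the selection probabilities $q^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any positive probability vector $q$,
\begin{equation}\label{CS}
\sum_j\frac{\nu_j}{q_j}=\Big(\sum_j\sqrt{\nu_j}\Big)^2\Big(1+\sum_j\frac{(q_j-q_j^*)^2}{q_j}\Big)\ge(1-o(1))\,n\av{\sqrt\kappa}^2\big(1+\|q-q^*\|_1^2\big).
\end{equation}
Take any schedule of length $T=O(n^{3/2})$, and insert a sweep after every $\lfloor n\log n\rfloor$ steps. The new schedule is regular and has length $T'=(1+o(1))T$. Let $n_j'$ be its update counts and $B'$ its intrinsic duration. By censoring and Theorem \ref{profile}, the original schedule satisfies
\begin{equation}\label{cens}
\PR_{\mathbf1}(c_T>c^*)-\PR_{\mathbf0}(c_T>c^*)\ge F(B'/L)-o(1).
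\end{equation}
Lemma \ref{speed} and \eqref{CS}, with $q_j=(n_j'+1)/(T'+n)$, give
\[
B'\le\frac{(2+o(1))(T+n)}{n\av{\sqrt\kappa}^2\,(1+\|q-q^*\|_1^2)}.
\]
These bounds are uniform over schedules. After dropping the term $\|q-q^*\|_1^2$, they can be averaged over a random schedule. Since $F$ is continuous and strictly decreasing, the lower bound in (1) follows. Keeping that term shows that $\|q-q^*\|_1\to0$ for deterministic schedules that meet the lower bound. The inserted sweeps change the frequencies by $o(1)$ in $\ell^1$, so (2) will follow from (1).

Now use the periodic schedule with $\ell=\kappa^{-1/2}$, and let $T$ be of order $n^{3/2}$. When the backward chain jumps from $r\ge G$ through vertex $j$, the clock time $u_{r+1}$ decreases by $A_j(r)$. By Lemma \ref{periodic}, the mean decrease is $\frac12\av{\sqrt\kappa}+o(1)$. By \eqref{clock}, the total decrease until the chain falls below $G$ is $T/(n\av{\sqrt\kappa})+O(1)$. Taking expectations gives
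\[
B\sim\frac{2T}{n\av{\sqrt\kappa}^2}.
\]
Theorem \ref{profile} completes the proof of (1).

For (3), first take a random scan with $\min_jq_j\ge\beta/n$. Its schedule is regular w.o.p. Each jump of the backward chain reads a new portion of the schedule. So, after averaging over the schedule, the jump lengths are independent mixtures of geometric variables, with mean $m=\sum_j\nu_j/q_j=\Theta(n)$ and variance $O(n^2)$. By Chebyshev's inequality and Wald's identity, the number of visits divided by $T/m$ tends to $1$ in $L^1$. The same is true of $B$, which is its conditional expectation given the schedule. Averaging the two assertions of Theorem \ref{profile} gives $\bar d(T)=F(T/(mL))+o(1)$. Hence
\[
\tmix(\varepsilon)\sim\frac mn\,t^*(\varepsilon).
\]
For the Glauber dynamics $m=n$. By \eqref{CS}, the least value of $m$ is asymptotic to $n\av{\sqrt\kappa}^2$ and is attained at $q^*$.

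Finally let $q$ be arbitrary, and fix $\gamma\in(0,1)$. The random scan with probabilities $\gamma q_j+(1-\gamma)/n$, run for $\lceil\gamma^{-2}T\rceil$ steps, can be coupled to contain $T$ steps of the scan $q$ as a subsequence w.o.p. By censoring, its lower bound on the left side of \eqref{cens} applies to $q$ as well. Let $\gamma\to1$.
\end{proof}

In the homogeneous model $\kappa\equiv1$ along the critical curve. There the systematic scan is asymptotically twice as fast as the Glauber dynamics, and no schedule is asymptotically faster. A twofold speedup for systematic scans is a folklore expectation; see the discussion in \cite{BR}. In this model, Theorem \ref{crit} shows that it is also the largest speedup available at criticality.

\section{Generalizations and future work}\label{future}
We can now say when hubs should be favored. By Theorems \ref{high} and \ref{crit}, the optimal frequency of a vertex increases with $\kappa_i$, that is, with the variance of its degree. This may or may not agree with the ordering by expected degree.

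For an example where it agrees, take $\alpha_2=0$, $\alpha_1=4/\av{w^2}$ and $\log\frac p{1-p}=-\frac12\alpha_1\av w\,w$. Then $c^*=\av w/2$ and
\[
\lambda(c^*+x)=c^*+\tfrac12\av{w\tanh(\alpha_1wx/2)}.
\]
The parameters are critical, and $\kappa_i=w_i^2/\av{w^2}$. The optimal frequencies are proportional to the expected degrees. The gain over the Glauber dynamics is $2\av{w^2}/\av w^2$, which can be arbitrarily large. Here the suggestion of \cite{DEY} is correct.

For an example where it disagrees, take $w\equiv1$ and a strictly increasing $p\ge1/2$. Let $\alpha_1$ and $\alpha_2$ be small, so that the model is at high temperature. Then $\lambda_i(c^*)>1/2$, and \eqref{kappa} shows that $\kappa_i$ decreases as the expected degree increases. The optimal schedule updates the hubs least often, because their spins respond least to a change in the magnetization.

Several questions remain. Our proofs use the fact that every vertex feels the others through the single number $c(X)$. If the weight of a triangle is instead the product of its edge weights, then for nonconstant $w$ a second statistic $\frac1n\sum_iw_i^2X(i)$ enters. The proof of Lemma \ref{levels} then has no single notion of level, and the relative phases of the vertices may matter. We expect Lemma \ref{speed} to govern the passage through a tangent fixed point on the boundary of the low temperature phase, but we have not proved this. It would also be interesting to allow heavy-tailed influences. The gain in the first example suggests that a good schedule could then change the exponent of the mixing time.

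\end{document}
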